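# Controlled Disjunction for Nexus of Similarity within Knowledge Graphs: Tight Bounds on Clause Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amendola, Manna and Ricioppo characterize the properties shared by a set of entities by conjunctive formulas, evaluated over a summary of each entity. They ask how controlled forms of disjunction might be added. We determine how far this can go when the control is the *width*, the number of atoms allowed in each clause. Fix a finite vocabulary of unary and binary predicates, at least one of them binary, and let summaries have at most $s$ entities. Beyond some width, a set can be expanded only with entities whose summary contains a homomorphic image of the summary of a single member. We prove that the worst-case threshold, over sets of any size, is $\Theta(\sqrt{\log s})$. The same width is sufficient, and in the worst case necessary, to rewrite constant-free unary unions of conjunctive queries as existentially quantified positive CNFs without equality, on datasets with at most $s$ entities. The upper bound rests on the fractional Hedetniemi theorem, and the lower bound holds for simple graphs. We also give an exact criterion for a stronger collapse, in which a new entity must inherit the very facts of a member. Width three forces this collapse whenever the members' summaries share a predicate that is asymmetric in the knowledge base.

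## 1 Introduction

People often describe a group by allowing a few alternatives. A family may like "amusement parks in Florida or California", and this description helps a travel agency to suggest a new destination. With too many alternatives, the description becomes a list of the parks already visited, and it suggests nothing.

Amendola, Manna and Ricioppo (2023) call the properties shared by some entities their *nexus of similarity*. In their framework, each entity has a summary extracted from a knowledge base. Each set of entities, whose members we call *seeds*, has a most specific explanation, and the instances of this explanation form the *essential expansion* of the set. Their explanations are conjunctive, and they propose the addition of controlled forms of disjunction as a direction for research.

A natural control is to replace each atom of an explanation by a disjunction of at most $k$ atoms. The language remains closed under conjunction, and most specific explanations still exist. One would expect it to keep generalizing as long as $k$ is much smaller than the number of seeds and the size of their summaries. Existential variables defeat this expectation.

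**Example 1.** Consider four seeds $a_1,\dots,a_4$, where the summary of $a_i$ says only $\mathsf{located}(a_i,c_i)$. The summary of a fifth entity $b$ says only $\mathsf{located}(b,c)$. All ten constants are distinct. We shall see that every explanation of width two that holds for the seeds also holds for $b$. Width three seems too small to list four places. Consider, however,

$$
\begin{aligned}
x\leftarrow{}&\big(\mathsf{located}(x,c_1)\vee\mathsf{located}(x,c_2)\vee\mathsf{located}(y,z)\big),\\
&\big(\mathsf{located}(z,y)\vee\mathsf{located}(x,c_3)\vee\mathsf{located}(x,c_4)\big).
\end{aligned}
$$

Each seed satisfies one clause through its place, and the other through a choice of $y$ and $z$. The entity $b$ would need both $\mathsf{located}(y,z)$ and $\mathsf{located}(z,y)$, so it is excluded. ∎

The example is the familiar splitting of a long clause, with an asymmetric predicate standing in for negation. In general no such predicate is available, and the language has neither negation nor equality. Our main result is that generalization is lost nonetheless. For a fixed vocabulary of arity two and summaries with at most $s$ entities, width $O(\sqrt{\log s})$ excludes every entity whose summary does not contain a homomorphic image of some seed's summary. This holds for any number of seeds, and a construction shows that the bound is optimal.

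Section 2 introduces the language, and Section 3 constructs its characterizations. Section 4 presents the matching bounds. Section 5 determines exactly when the stronger collapse of Example 1 is forced. Section 6 reviews related work, and Section 7 discusses the scope of the results. Complete proofs are in the appendices.

## 2 Knowledge Modelling

### 2.1 Datasets and Summaries

Logarithms are to base two, and $[m]=\{1,\dots,m\}$. A *dataset* $S$ is a finite nonempty set of atoms over constants. Its constants are called *entities* and form the set $\mathbb D_S$. We require $\top(c)\in S$ for each $c\in\mathbb D_S$, and omit these atoms from examples. A *homomorphism* between datasets is a map on entities that preserves atoms. It need not fix any constant.

A *graph vocabulary* is a finite set of unary and binary predicates other than $\top$, at least one of which is binary. A dataset is *over* the vocabulary if it uses only these predicates and $\top$.

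A *selective knowledge base* (SKB) is a pair $\mathcal K=(D,\varsigma)$. Here $D$ is a dataset, and the computable selector $\varsigma$ assigns to each entity $a$ a dataset $\varsigma(a)\subseteq D$ in which $a$ occurs, its *summary*. We consider unary units only, so a *unit* is a nonempty set $\mathbf U\subseteq\mathbb D_D$.

### 2.2 Explanations of Bounded Width

A *$k$-clause* is a disjunction of at least one and at most $k$ atoms, which may contain variables and constants. A *$k$-formula* is an expression

$$\varphi=\ x\leftarrow C_1,\dots,C_r,$$

where the $C_i$ are $k$-clauses and $x$ occurs in one of them. It *holds at* $(S,a)$ if its variables can be mapped into $\mathbb D_S$, with $x$ sent to $a$, so that some atom of each clause becomes an atom of $S$. Constants are left unchanged. The set $\mathit{inst}(\varphi,\mathcal K)$ collects the entities $a$ such that $\varphi$ holds at $(\varsigma(a),a)$.

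The language $\mathbb{NXL}_k$ consists of the $k$-formulas in which each clause is linked to $x$ by a chain of clauses, consecutive ones sharing a term. Thus $\mathbb{NXL}_1$ is the unary part of the original explanation language. For $k\ge2$, the linking requirement does not affect expressiveness, since one can add the valid clauses $\top(x)\vee\top(t)$.

**Definition 1.** The *essential $k$-expansion* $\mathit{ess}_k(\mathbf U,\mathcal K)$ is the intersection of all sets $\mathit{inst}(\varphi,\mathcal K)\supseteq\mathbf U$ with $\varphi\in\mathbb{NXL}_k$.

For $k=1$ this is the original essential expansion. It can only shrink as $k$ grows, and only grow as $\mathbf U$ grows.

### 2.3 Relationships between Entities

From now on, $\mathbf U=\{a_1,\dots,a_m\}$, $S_i=\varsigma(a_i)$ and $V_i=\mathbb D_{S_i}$. Moreover, $b$ is an entity with summary $T=\varsigma(b)$.

**Definition 2.** The entity $b$ *imitates* $a_i$ if some homomorphism from $S_i$ to $T$ sends $a_i$ to $b$. It *inherits from* $a_i$ if $T$ contains every atom obtained from an atom of $S_i$ by replacing zero or more occurrences of $a_i$ with $b$. It is *novel* if it imitates no seed.

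**Proposition 1.** *If $b$ inherits from a seed, then it imitates that seed and belongs to $\mathit{ess}_k(\mathbf U,\mathcal K)$ for every $k$.*

Inheritance is therefore the least that any expansion admits. A novel entity in an expansion shows that the language has generalized from the structure of several seeds.

## 3 Characterizations of Bounded Width

Let $k\ge2$. We call the elements of $V_1\times\dots\times V_m$ *points* and use them as variables. The free variable is the point $x=(a_1,\dots,a_m)$. The projection $\pi_i$ sends each point to its $i$-th coordinate and fixes constants. The *support* of an atom $\alpha$ over points and constants is

$$\mathit{supp}(\alpha)=\{i\in[m]:\pi_i(\alpha)\in S_i\}.$$

A set of atoms *covers* $Z\subseteq[m]$ if the union of their supports contains $Z$. Only finitely many atoms have nonempty support. The formula $\mathit{can}_k(\mathbf U,\mathcal K)$ has one clause for each set of at most $k$ such atoms that covers $[m]$.

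An *assignment* is a map $h$ from points to $\mathbb D_T$ with $h(x)=b$, extended by the identity on constants. It *misses* $\alpha$ if $h(\alpha)\notin T$.

**Proposition 2.** *The formula $\mathit{can}_k(\mathbf U,\mathcal K)$ belongs to $\mathbb{NXL}_k$, holds at every $(S_i,a_i)$, and implies every $k$-formula that holds at all of them. Hence, $b\in\mathit{ess}_k(\mathbf U,\mathcal K)$ if, and only if, there is an assignment for which $[m]$ cannot be covered by $k$ or fewer missed atoms.*

A seed that no missed atom covers has been reproduced in $T$.

**Proposition 3.** *Fix an assignment. If no missed atom has $i$ in its support, then $b$ inherits from $a_i$. If no constant-free missed atom has $i$ in its support, then $b$ imitates $a_i$.*

In particular, for $k\ge m$ the expansion consists exactly of the entities that inherit from a seed.

Our examples use a relaxation of the direct product. The *pair product* $\mathit{pair}(S_1,\dots,S_m)$ is the dataset whose entities are the points, regarded as fresh constants. It contains an atom over points if that atom has support of size at least two.

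**Proposition 4.** *Let $m=k+1$, and let the sets $V_i$ be pairwise disjoint. If a homomorphism from $\mathit{pair}(S_1,\dots,S_m)$ to $T$ sends $x$ to $b$, then $b\in\mathit{ess}_k(\mathbf U,\mathcal K)$.*

In Example 1, take the first three seeds. Send a point to $b$ if at least two of its coordinates are seeds, and to $c$ otherwise. This is a homomorphism from the pair product, so $b$ belongs to the essential $2$-expansion.

## 4 The Width Threshold

We start with the upper bound, which does not depend on the number of seeds.

**Theorem 1.** *Let $\mathcal K$ be an SKB over a graph vocabulary with $p$ predicates, whose summaries have at most $s\ge2$ entities. If*

$$k\ \ge\ 36\,p\,\big\lceil\sqrt{\log(ps)}\,\big\rceil,$$

*then, for every unit $\mathbf U$, the set $\mathit{ess}_k(\mathbf U,\mathcal K)$ contains no novel entity.*

*Proof sketch.* Suppose that few missed atoms cannot cover $[m]$. We set aside disjoint blocks of seeds, none of which two missed atoms can cover, and use their coordinates to map one remaining summary into $T$. If a predicate of that summary has fractional chromatic number at most $2^\theta$, then $O(\theta+\log\log s)$ blocks suffice to spell out a proper colouring. Otherwise, we use blocks whose seeds also have fractional chromatic number above $2^\theta$. A random choice on each such block reduces the probability of missing an atom by a factor $2^\theta$, so $O(\log(ps)/\theta)$ blocks suffice. The two costs balance when $\theta$ is about $\sqrt{\log(ps)}$. ∎

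The next construction matches this bound.

**Theorem 2.** *For each $k\ge2$, there are an SKB $\mathcal K$, a unit $\mathbf U$ with $k+1$ seeds, and a novel entity*

$$b\in\mathit{ess}_k(\mathbf U,\mathcal K)\setminus\mathit{ess}_{k+1}(\mathbf U,\mathcal K).$$

*Besides $\top$, the dataset uses one binary predicate, which is symmetric and irreflexive. The summary of each entity is its connected component and has at most $2^{49k^2}$ entities.*

*Proof sketch.* Each seed is joined to all vertices of a sparse random graph, and $T$ is the pair product of these summaries. If $b$ imitated a seed, the edges of its graph could be distributed among $k$ maps into the other summaries. Small subgraphs of those summaries are $5$-colourable, so any $k$ maps leave many pairs of vertices unserved. A random graph contains such a pair for every choice of the maps. ∎

For a graph vocabulary $P$, let $w(P,s)$ be the least $k\ge2$ for which no essential $k$-expansion contains a novel entity, in any SKB over $P$ whose summaries have at most $s$ entities.

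**Corollary 1.** *For every graph vocabulary $P$ with $p$ predicates and every $s\ge2$,*

$$\tfrac17\sqrt{\log s}\ <\ w(P,s)\ \le\ 36\,p\,\big\lceil\sqrt{\log(ps)}\,\big\rceil .$$

*In particular, $w(P,s)=\Theta(\sqrt{\log s})$ for fixed $P$.*

The result can also be stated without summaries. By a *union* we mean a finite nonempty disjunction of constant-free $1$-formulas, that is, a unary union of conjunctive queries.

**Corollary 2.** *Fix a graph vocabulary. On datasets with at most $s$ entities, every union is equivalent to a constant-free formula of width $O(\sqrt{\log s})$. For each sufficiently large $s$, some union requires width $\Omega(\sqrt{\log s})$. This holds even on simple graphs and with no limit on the number of variables or clauses.*

## 5 Collapse to Inheritance

With constants, an explanation may also exclude entities that imitate a seed, as in Example 1. A single homomorphism test tells when only inheritance remains. Write $A^{(k+1)}$ for the pair product of $k+1$ copies of a dataset $A$.

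**Theorem 3.** *Let $k\ge2$, and let $A$ and $T$ be datasets with predicates of any arity. The following are equivalent.*

1. *There is no homomorphism from $A^{(k+1)}$ to $T$.*
2. *For every SKB and every unit such that $A$ maps homomorphically into each seed's summary, an entity with summary $T$ is in the essential $k$-expansion exactly when it inherits from a seed.*

*Proof sketch.* A smallest cover of $[m]$ by missed atoms divides the seeds into at least $k+1$ groups, no two of which are covered by one missed atom. Using one group for each coordinate maps $A^{(k+1)}$ into $T$. The converse follows from Proposition 4. ∎

**Corollary 3.** *Let $q$ be a binary predicate and $k\ge2$. Under the assumptions in any row below, $b\in\mathit{ess}_k(\mathbf U,\mathcal K)$ if, and only if, $b$ inherits from a seed. In the last two rows, this conclusion can fail for every smaller $k\ge2$.*

| Each seed's summary has atoms of the form | In the summary of $b$ | Width |
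|---|---|---|
| $q(u,v),\ q(v,w)$ | $q$ is acyclic | $k\ge2$ |
| $q(u,v)$ | $q$ is asymmetric | $k\ge3$ |
| $q(u,v),\ q(v,u)$ | $q$ is irreflexive, and there are at most $s$ entities | $k>\log s$ |

Thus, if every seed's summary records two consecutive steps of an acyclic $\mathsf{isa}$ hierarchy, binary disjunction already leaves nothing but inheritance.

## 6 Related Work

### 6.1 Characterizations and Query Fitting

The framework and the question come from Amendola, Manna and Ricioppo (2023). Proposition 2 adapts their direct-product construction, a method also used for conjunctive query definability (ten Cate and Dalmau 2015). Retaining all short clauses that hold in the positive examples is the method of Valiant (1984) for propositional $k$-CNF.

The effect of unrestricted disjunction is known. The most specific fitting union of conjunctive queries is the disjunction of the examples (ten Cate, Dalmau, Funk and Lutz 2023; see also Barceló and Romero 2017). Amendola, Cofone, Manna and Ricioppo (2025) give essentially this reason for continuing to exclude disjunction. Converting that union to CNF gives width $m$, or width $O(ps^2)$ if its disjuncts reuse the same $s$ variables. We know of no earlier improvement on these bounds, and of no earlier unbounded lower bound for constant-free formulas over a fixed vocabulary.

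### 6.2 Additional Related Topics

Splitting clauses with auxiliary variables goes back to Tseitin (1968) and Cook (1971). Bodirsky, Hermann and Richoux (2013) simulate truth values by positive formulas that are satisfiable separately but not together, as in Example 1. Section 5 borrows from social choice, with seeds in the role of voters. Counting the coalitions needed to cover all voters is the idea behind the Nakamura number (Nakamura 1979), and the first row of Corollary 3 uses Condorcet's cycle.

Theorem 1 uses the theorem of Zhu (2011) on fractional colourings of graph products. The corresponding statement for ordinary colourings is false (Shitov 2019). Passing to fractional covers, at a logarithmic loss, in order to multiply bounds across coordinates is familiar from direct-sum theorems (Feder, Kushilevitz, Naor and Nisan 1995). Theorem 2 uses the observation of Erdős (1962) that small subgraphs of sparse random graphs need few colours.

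## 7 Discussion and Conclusion

Bounding clause width preserves the existence of characterizations, but leaves little room for generalization. Over a fixed graph vocabulary, novel entities can survive up to width $\Theta(\sqrt{\log s})$ and no further. In the presence of common hierarchical predicates, width two or three leaves only inheritance.

The lower bound applies to every language whose formulas can be rewritten as $k$-formulas. Examples are disjunctions of $k$ conjunctive formulas and conjunctions of monotone combinations of $k$ atoms. The collapse results, in contrast, use the freedom to put unrelated variables in one clause. They do not cover stricter controls, such as requiring all atoms of a clause to have the same variables. This suggests that a useful extension should restrict which atoms may be joined by disjunction.

Two questions remain open. The first is the optimal dependence on the number of predicates. The second is the order of the threshold for predicates of arity at least three, where Theorem 2 still gives a lower bound but our proof of Theorem 1 does not apply.

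## A Proofs of the Propositions

**Proof of Proposition 1.** Suppose that $b$ inherits from $a_i$. The map that sends $a_i$ to $b$ and fixes all other entities is a homomorphism from $S_i$ to $T$.

Now let a map $g$ witness that a formula holds at $(S_i,a_i)$. Change its value on the free variable to $b$. Since $S_i\subseteq T$, all values lie in $\mathbb D_T$. An atom that $g$ sent into $S_i$ has the same image as before, except that some occurrences of $a_i$ may have become $b$. This image is in $T$, so the formula holds at $(T,b)$. ∎

**Proof of Proposition 2.** For each term $t$ of $\mathit{can}_k(\mathbf U,\mathcal K)$, the formula contains the clause $\top(x)\vee\top(t)$. It therefore belongs to $\mathbb{NXL}_k$. The map $\pi_i$ witnesses that it holds at $(S_i,a_i)$.

By construction, an assignment $h$ witnesses that the formula holds at $(T,b)$ exactly when no $k$ or fewer missed atoms cover $[m]$. Suppose that $h$ is such an assignment. Let $\varphi$ be a $k$-formula that holds at each $(S_i,a_i)$, with witness $g_i$. Send each variable $y$ of $\varphi$ to the point

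$$\xi(y)=(g_1(y),\dots,g_m(y)).$$

The free variable is sent to $x$. For each clause $C$ of $\varphi$, the atoms of $\xi(C)$ cover $[m]$, so one of them is not missed. Thus $h\circ\xi$ witnesses that $\varphi$ holds at $(T,b)$. This argument applies to any dataset $T$ and any $b\in\mathbb D_T$, which proves the implication.

It follows that $\mathit{ess}_k(\mathbf U,\mathcal K)$ is the set of instances of $\mathit{can}_k(\mathbf U,\mathcal K)$. ∎

**Proof of Proposition 3.** For the first claim, take an atom of $S_i$ and replace zero or more occurrences of $a_i$ by $x$. The resulting atom has $i$ in its support, so it is not missed. Its image in $T$ is the atom required by Definition 2.

For the second claim, let $x_v$ be the point $x$ with its $i$-th coordinate changed to $v\in V_i$. If $q(v_1,\dots,v_r)\in S_i$, then $q(x_{v_1},\dots,x_{v_r})$ is constant-free and has $i$ in its support. Hence $v\mapsto h(x_v)$ is a homomorphism, and it sends $a_i$ to $b$. ∎

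**Proof of Proposition 4.** Use the homomorphism as an assignment. A constant-free missed atom has support of size at most one, by the definition of the pair product. So does every atom containing a constant, because the $V_i$ are disjoint. Thus $k$ missed atoms cannot cover $[k+1]$, and Proposition 2 applies. ∎

## B Gadgets and Lemmas

All graphs below are finite and simple. The *fractional chromatic number* $\chi_f(G)$ is the least total weight of a nonnegative weighting of independent sets under which each vertex is covered with weight at least one. In a *direct product* of graphs, two tuples are adjacent if they are adjacent in every coordinate. We use three published facts.

- **(F1)** Every graph $G$ has a probability distribution on its vertices under which each independent set has probability at most $1/\chi_f(G)$. This is linear programming duality (Scheinerman and Ullman 1997).
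- **(F2)** If $G$ has at most $s$ vertices, then $\chi(G)\le(1+\ln s)\,\chi_f(G)$ (Lovász 1975).
- **(F3)** $\chi_f(G\times H)=\min\{\chi_f(G),\chi_f(H)\}$ (Zhu 2011). By induction, the same holds for any finite number of factors.

The first lemma contains the upper bound. It concerns only the pairs $(S_i,a_i)$ and $(T,b)$, which need not come from an SKB.

**Lemma 1.** *Let $S_1,\dots,S_m,T$ be datasets over a graph vocabulary with $p$ predicates, each with at most $s\ge2$ entities. Put $\theta=\lceil\sqrt{\log(ps)}\,\rceil$. If $b$ is novel, then for every assignment $h$ the set $[m]$ is covered by at most $36p\theta$ constant-free missed atoms.*

*Proof.* All atoms over points in this proof are constant-free.

*Step 1: blocks.* The *cost* of $Z\subseteq[m]$ is the least number of missed atoms that cover it. By Proposition 3, every singleton has cost one. Cost is monotone and subadditive, so adding one element raises it by at most one. Consequently, each set of cost at least three has a subset of cost exactly three. We call a set of cost three a *block*. No one or two missed atoms cover a block.

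*Step 2: features.* A *pattern* is an atom $\beta(z,z')$ with a predicate of the vocabulary, whose arguments are among two placeholders $z,z'$. There are at most four patterns for each predicate.

For a binary predicate $q$, let $G_i^q$ be the graph on $V_i$ in which distinct $u,v$ are adjacent if $q(u,v)\in S_i$ or $q(v,u)\in S_i$. We say that the index $i$ has the feature

- $\beta$, if $\beta(a_i,w)\in S_i$ for some $w\in V_i$;
- $\mathit{edge}(q)$, if $G_i^q$ has an edge;
- $\mathit{high}(q)$, if $\chi_f(G_i^q)>2^\theta$.

Form a list of *requests*: one for each pattern and, for each binary $q$, $4\theta$ for $\mathit{edge}(q)$ and $4\theta$ for $\mathit{high}(q)$. The list has at most $p(4+8\theta)\le12p\theta$ entries.

Start with $R=[m]$ and process the requests in turn. Let $Z$ be the set of indices still in $R$ that have the requested feature. If $Z$ has cost at least three, grant the request a block contained in $Z$, and remove that block from $R$. Otherwise, remove all of $Z$ from $R$.

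Each request removes a set of cost at most three. If $R$ is empty at the end, then $[m]$ has cost at most $36p\theta$, as claimed.

Suppose instead that some index $j$ remains. Then every request for a feature of $j$ was granted, and the granted blocks are pairwise disjoint. We show that $b$ imitates $a_j$, which is a contradiction.

*Step 3: a random map $g$ from $V_j$ to points.* Put $g(a_j)=x$. For $v\ne a_j$, define the coordinates of $g(v)$ as follows.

(a) Let $j$ have the feature $\beta$. For each $i$ in the block granted to $\beta$, fix $w_i$ with $\beta(a_i,w_i)\in S_i$. Set $g(v)_i=w_i$.

(b) Let $j$ have the feature $\mathit{edge}(q)$ but not $\mathit{high}(q)$. Since $\theta$ is a positive integer,

$$1+\ln s\le1+0.7\,\theta^2\le2^\theta .$$

By (F2), the graph $G_j^q$ has a proper colouring by binary words of length $2\theta$. Append to each word its bitwise complement. For every ordered pair $(u,v)$ of adjacent vertices, there is now a position at which $u$ has $0$ and $v$ has $1$.

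Match the $4\theta$ positions with the blocks granted to $\mathit{edge}(q)$. For each $i$ in such a block, fix an atom $q(e_i^0,e_i^1)\in S_i$. Set $g(v)_i=e_i^\epsilon$, where $\epsilon$ is the bit of $v$ at the position of that block.

(c) Let $j$ have the feature $\mathit{high}(q)$. For each block $B$ granted to this feature, let $H_B$ be the direct product of the graphs $G_i^q$ with $i\in B$. By (F3), $\chi_f(H_B)>2^\theta$. By (F1), we can choose a random vertex $y_B$ of $H_B$ that lies in any given independent set with probability less than $2^{-\theta}$. Make these choices independently for all blocks and all predicates. On $B$, let $g(v)$ agree with $y_B$, using the same $y_B$ for every $v\neq a_j$.

(d) On every other coordinate, set $g(v)_i=a_i$.

We claim that, with positive probability, $g(\alpha)$ is not missed for any $\alpha\in S_j$. For such an outcome, $h\circ g$ is a homomorphism from $S_j$ to $T$ sending $a_j$ to $b$.

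*Step 4: atoms that are never missed.* Atoms over points with predicate $\top$ are never missed.

Suppose that $\alpha$ has another predicate and contains at most one entity other than $a_j$. Replace $a_j$ by $z$, and the other entity, if present, by $z'$. This gives a pattern $\beta$ that is a feature of $j$. By (a), the support of $g(\alpha)$ contains the block granted to $\beta$. Hence $g(\alpha)$ is not missed.

Every other atom has the form $\alpha=q(u,v)$, with $u$, $v$ and $a_j$ distinct. In particular, $j$ has the feature $\mathit{edge}(q)$. If $j$ does not have $\mathit{high}(q)$, take a position at which $u$ has $0$ and $v$ has $1$. By (b), the support of $g(\alpha)$ contains the corresponding block, so again $g(\alpha)$ is not missed.

*Step 5: the remaining atoms.* Fix $\alpha=q(u,v)$ as above, where $j$ has $\mathit{high}(q)$. Condition on the random choices for all other predicates. Write $y=(y_B)_B$ for the outcome on the $4\theta$ blocks granted to $\mathit{high}(q)$, and $g_y$ for the resulting map.

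For $c,c'\in\mathbb D_T$ with $q(c,c')\notin T$, let

$$Y_{c,c'}=\{\,y:\ h(g_y(u))=c\ \text{ and }\ h(g_y(v))=c'\,\}.$$

We show that, for each of the $4\theta$ blocks $B$, the set $\{y_B:y\in Y_{c,c'}\}$ is independent in $H_B$. Suppose that $y,y'\in Y_{c,c'}$ and that $y_B,y'_B$ are adjacent. Consider the atoms

$$q\big(g_y(u),\,g_{y'}(v)\big)\qquad\text{and}\qquad q\big(g_{y'}(u),\,g_y(v)\big).$$

The assignment $h$ sends both to $q(c,c')$, so both are missed. For $i\in B$, their projections under $\pi_i$ are $q(y_i,y'_i)$ and $q(y'_i,y_i)$. One of these is in $S_i$, because $y_i$ and $y'_i$ are adjacent in $G_i^q$. Two missed atoms therefore cover $B$, which is impossible.

Thus $Y_{c,c'}$ lies in a Cartesian product of $4\theta$ independent sets. Since the $y_B$ are chosen independently,

$$\Pr[\,y\in Y_{c,c'}\,]<2^{-4\theta^2}\le(ps)^{-4}.$$

The atom $g(\alpha)$ is missed only if $y$ lies in one of these sets. There are at most $s^2$ pairs $(c,c')$ and at most $ps^2$ atoms $\alpha$. The probability that some $g(\alpha)$ is missed is therefore less than $ps^4(ps)^{-4}\le1$. This proves the claim and gives the contradiction. ∎

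The second lemma supplies the graphs for the lower bound. The *cone* $\widehat G$ is obtained from $G$ by adding one vertex, the *apex*, adjacent to all others.

**Lemma 2.** *Let $k\ge2$, $r=5^k+1$ and $n=r^{12}$. There are graphs $G_1,\dots,G_{k+1}$ on $[n]$ with the following property. For each $i$ and each family of maps $f_j:[n]\to V(\widehat G_j)$, $j\ne i$, some edge of $G_i$ is sent to an edge by none of the $f_j$.*

*Proof.* Choose the graphs independently, including each edge independently with probability $\rho=r^{-8}$.

Call a graph *locally sparse* if, for $1\le v\le r$, any $v$ vertices span fewer than $2v$ edges. The probability that a given $G_j$ is not locally sparse is at most

$$\sum_{v=1}^{r}n^v\binom{\binom v2}{2v}\rho^{2v}\ \le\ \sum_{v=1}^{r}\Big(n\,(ev/4)^2\rho^2\Big)^v\ \le\ \sum_{v\ge1}r^{-2v}\ \le\ \frac2{r^2}.$$

In a locally sparse graph, each nonempty subgraph with at most $r$ vertices has a vertex of degree at most three. All such subgraphs are therefore $4$-colourable. Hence every subgraph of its cone with at most $r$ vertices is $5$-colourable.

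Fix $i$, and condition on the graphs $G_j$ with $j\ne i$, assuming that all of them are locally sparse. Fix also the maps $f_j$. Call a pair of distinct vertices of $[n]$ *unserved* if no $f_j$ sends it to an edge.

Every set $X\subseteq[n]$ of size $r$ contains an unserved pair. To see this, properly colour each image $f_j(X)$ with five colours. Each element of $X$ then receives a vector of $k$ colours. Since $r>5^k$, two elements receive the same vector, and they form an unserved pair.

Each pair lies in $\binom{n-2}{r-2}$ sets of size $r$. The number of unserved pairs is thus at least

$$\binom nr\Big/\binom{n-2}{r-2}=\frac{n(n-1)}{r(r-1)}\ge\frac{n^2}{r^2}.$$

The graph $G_i$ is independent of the others. The probability that it contains no unserved pair is at most $\exp(-\rho n^2/r^2)=\exp(-r^2n)$.

There are $(n+1)^{kn}$ families of maps. Since $13k\le r$,

$$k\ln(n+1)\le13k\ln r\le r\ln r\le r^2-1.$$

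So, with conditional probability at least $1-e^{-n}$, the graph $G_i$ contains an unserved pair for every family.

Altogether, the required property fails with probability at most $(k+1)(2/r^2+e^{-n})<1$. ∎

## C Proofs of the Theorems and Corollaries

**Proof of Theorem 1.** Let $b$ be novel. By Lemma 1, for every assignment, $[m]$ is covered by at most $k$ missed atoms. By Proposition 2, $b\notin\mathit{ess}_k(\mathbf U,\mathcal K)$. ∎

**Proof of Theorem 2.** Take the graphs of Lemma 2, and put $m=k+1$. Let $S_1,\dots,S_m$ encode disjoint copies of their cones with one symmetric predicate, and let $a_i$ be the apex of $S_i$. Let $T=\mathit{pair}(S_1,\dots,S_m)$, and let $b$ be the entity corresponding to $x$. The predicate is symmetric and irreflexive in $T$ as well.

Each $S_i$ is connected, and so is $T$. Indeed, a point with at least two non-apex coordinates is adjacent to $x$. Since $m\ge3$, every other point has at least two apex coordinates. It is then adjacent to every point with no apex coordinate.

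Let $D=S_1\cup\dots\cup S_m\cup T$, and let $\varsigma$ select connected components. Since $r\le6^k$ and $6^{12}<2^{32}$, we have $n+1\le2^{32k}$. Every summary therefore has at most

$$(n+1)^{k+1}\le2^{32k(k+1)}\le2^{49k^2}$$

entities. Proposition 4, applied to the identity map, gives $b\in\mathit{ess}_k(\mathbf U,\mathcal K)$.

Suppose that $f$ is a homomorphism from some $S_i$ to $T$. The endpoints of each edge of $G_i$ are sent to points that are adjacent in at least two coordinates, and hence in some coordinate $j\ne i$. The maps $\pi_j\circ f$, restricted to the vertices of $G_i$, contradict Lemma 2. Thus $b$ is novel.

Finally, consider any assignment. By Proposition 3, each $i\in[m]$ lies in the support of a missed atom, so at most $k+1$ missed atoms cover $[m]$. By Proposition 2, $b\notin\mathit{ess}_{k+1}(\mathbf U,\mathcal K)$. ∎

**Proof of Corollary 1.** (UB) This is Theorem 1.

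(LB) Let $k=\lfloor\frac17\sqrt{\log s}\rfloor$. If $k\le1$, the inequality follows from $w(P,s)\ge2$. Otherwise, $2^{49k^2}\le s$, and Theorem 2 gives a novel entity in an essential $k$-expansion. It also belongs to the expansions of all smaller widths, so $w(P,s)\ge k+1$. ∎

**Proof of Corollary 2.** (UB) Let $Q$ be a union. Up to isomorphism, list as $(S_1,a_1),\dots,(S_m,a_m)$ all pairs over the vocabulary that have at most $s$ entities and at which $Q$ holds. The list is finite. It is nonempty, since $Q$ holds in a one-entity dataset containing all possible atoms.

Let $k=36p\lceil\sqrt{\log(ps)}\,\rceil$, and let $\psi$ consist of the constant-free clauses of the formula $\mathit{can}_k$ built from this list. Then $\psi$ holds at each listed pair and at its isomorphic copies.

Conversely, suppose that $h$ witnesses $\psi$ at a pair $(T,b)$ with at most $s$ entities. No $k$ or fewer constant-free missed atoms cover $[m]$. By Lemma 1, some $(S_i,a_i)$ maps homomorphically to $(T,b)$. Since $Q$ is preserved by homomorphisms, it holds at $(T,b)$.

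(LB) Apply Theorem 2 with $k=\lfloor\frac17\sqrt{\log s}\rfloor\ge2$. Turn each $(S_i,a_i)$ into a $1$-formula by treating its entities as variables, with $a_i$ free. The union of these formulas holds at every $(S_i,a_i)$. It fails at $(T,b)$, because $b$ is novel. By Proposition 2, every $k$-formula that holds at all $(S_i,a_i)$ also holds at $(T,b)$. Hence none is equivalent to the union. ∎

**Proof of Theorem 3.** $(1\Rightarrow2)$ Inheritance implies membership, by Proposition 1. Suppose that $b\in\mathit{ess}_k(\mathbf U,\mathcal K)$ inherits from no seed. Take an assignment $h$ given by Proposition 2. By Proposition 3, the missed atoms cover $[m]$. Let $t$ be the least number of them that do so. Then $t\ge k+1$.

Partition $[m]$ into $Z_1,\dots,Z_t$, each covered by one missed atom. By the minimality of $t$, no missed atom covers the union of two parts.

Fix homomorphisms $e_i:A\to S_i$. For $y\in(\mathbb D_A)^{k+1}$, define the point $g(y)$ by

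$$g(y)_i=\begin{cases}e_i(y_\ell)&\text{if }i\in Z_\ell\text{ and }\ell\le k+1,\\ a_i&\text{otherwise.}\end{cases}$$

An atom $\alpha$ of $A^{(k+1)}$ holds in two coordinates $\ell\ne\ell'$. The support of $g(\alpha)$ therefore contains $Z_\ell\cup Z_{\ell'}$, so $g(\alpha)$ is not missed. Hence $h\circ g$ is a homomorphism from $A^{(k+1)}$ to $T$, contrary to (1).

$(2\Rightarrow1)$ Suppose that $h$ is a homomorphism from $A^{(k+1)}$ to $T$. Let $S_1,\dots,S_{k+1}$ be copies of $A$ whose domains are disjoint from each other and from $\mathbb D_T$. Choose $a_i\in V_i$, and put $b=h(a_1,\dots,a_{k+1})$.

Let $D$ be the union of these copies and $T$. Give each entity, as its summary, the one of these $k+2$ datasets in which it occurs. By Proposition 4, $b$ is in the essential $k$-expansion of $\{a_1,\dots,a_{k+1}\}$. It inherits from no seed, because $\top(a_i)\notin T$. Thus (2) fails. ∎

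**Proof of Corollary 3.** We apply Theorem 3 to one dataset $A$ for each row.

*First row.* Let $A=\{q(0,1),q(1,2)\}$. Then $A^{(k+1)}$ contains the directed cycle

$$(0,1,2)\to(1,2,0)\to(2,0,1)\to(0,1,2),$$

with any further coordinates set to $0$. It has no homomorphism to a dataset in which $q$ is acyclic.

*Second row.* Let $A=\{q(0,1)\}$. For $k\ge3$, the tuples $(0,0,1,1)$ and $(1,1,0,0)$, padded with zeros, are related in both directions in $A^{(k+1)}$. There is thus no homomorphism to a dataset in which $q$ is asymmetric. For $k=2$, the majority function maps $A^{(3)}$ to $A$, so the conclusion can fail with $T=A$.

*Third row.* Let $A=\{q(0,1),q(1,0)\}$. Two tuples are related in $A^{(k+1)}$ exactly when they differ in at least two coordinates. The $2^k$ tuples of even weight are pairwise related, so a homomorphism to a dataset in which $q$ is irreflexive is injective on them. This is impossible when $2^k>s$.

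Conversely, deleting the last coordinate maps $A^{(k+1)}$ to the complete graph on $2^k$ vertices. When $2^k\le s$, the conclusion can fail with this graph as $T$. ∎
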